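\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,hyperref,fullpage}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sampling, Metric Entropy and the Price of a Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be the class of functions $f+g\one_\Omega$ on the $n$-torus, $n\ge2$, where $f,g$ lie in the unit ball of the Sobolev space $H^k$ and $\Omega$ has a uniformly $C^m$ boundary. By a theorem of Batenkov, Friedland and Yomdin, each given function in $P$ can be reconstructed with $L^2$-accuracy $\e$ from $O(H(\e,P))$ random linear measurements, $H$ being Kolmogorov's entropy. We find the exact order of the number of measurements needed when one fixed set of them must serve the whole class. It is $H(\e,P)+J(\e)$, where $J=0$ for $n<2k$, $J=\e^{-2}\log(1/\e)$ for $n=2k$, and $J=\e^{-4n/(2k+1)}$ for $n>2k$. The term $J$ is already forced by a jump along a single sphere of known radius and unknown center. Such a jump does not change the order of the entropy, but it can almost square the number of measurements.
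\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the number of linear measurements needed to reconstruct a function which is smooth on both sides of an unknown hypersurface. We work in the real space $L^2(T^n)$, $T^n=\R^n/\Z^n$, $n\ge2$, with norm $\|\cdot\|$. For a relatively compact set $Q$, let $H(\e,Q)$ be its Kolmogorov entropy, that is, the logarithm of the least number of $\e$-balls covering $Q$. The following notion is taken from \cite{BFY}.

\begin{definition}
The \emph{sampling entropy} $N(\e,Q)$ is the least $N$ for which there exist $v_1,\dots,v_N\in L^2(T^n)$ and a map $\Phi:\R^N\to L^2(T^n)$ such that
$$
\|u-\Phi(Au)\|\le\e\quad\text{for all }u\in Q,\qquad\text{where } Au=(\langle u,v_i\rangle)_{i=1}^N.
$$
\end{definition}

If $A$ admits such a $\Phi$, then any $u,v\in Q$ with $Au=Av$ satisfy $\|u-v\|\le2\e$. Conversely, if all such pairs satisfy $\|u-v\|\le\e$, then $\Phi$ may return any element of $Q$ consistent with the data.

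In \cite{BFY} there is also a randomized version $N(\e,p,Q)$: the measurements are drawn at random, and each given $u\in Q$ has to be reconstructed with probability at least $p$. The main theorem there gives
\begin{equation}\label{bfy}
N(\e,p,Q)\le C(p)\,H(\e/6,Q).
\end{equation}
(Assumption A of that paper serves only to find a finite-dimensional subspace within $\e/6$ of $Q$, so the proof applies to all the classes below.) A general principle is drawn from \eqref{bfy}: an enlargement of a smoothness class which destroys regularity but preserves the entropy, for instance by jumps along simple surfaces, does not make random sampling harder. Remark 3.1 of \cite{BFY} leaves open whether the random choice is really necessary.

We ask what a jump costs when the measurements are fixed. We take the smooth pieces from a Sobolev ball, and we let the smoothness of the surface be independent of that of the pieces. Fix integers $k,m\ge1$, and let $B^k$ be the unit ball of the norm
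$$
\|f\|_{H^k}^2=\sum_{\xi\in\Z^n}\langle\xi\rangle^{2k}|\hat f(\xi)|^2,\qquad \langle\xi\rangle=(1+|\xi|^2)^{1/2}.
$$

\begin{definition}\label{class}
Let $\D=\D^m(r,K)$ consist of the open sets $\Omega\subset T^n$ with the following property. At each $x\in\partial\Omega$ there are orthonormal coordinates $(y',y_n)$ centered at $x$ and a function $a\in C^m(\R^{n-1})$ such that $\Omega$ coincides with $\{y_n<a(y')\}$ in the ball $B(x,r)$, $|\nabla a|\le1/10$, and the derivatives of $a$ of orders $1,\dots,m$ are bounded by $K$. Put
$$
P=\{f+g\one_\Omega:\ f,g\in B^k,\ \Omega\in\D\}.
$$
\end{definition}

Let $B$ be the ball of radius $1/4$ centered at $0$. We take $r$ small and then $K$ large, so that $\D$ contains $B$ and all its sufficiently small $C^m$ perturbations. The constants in $\lesssim$ and $\asymp$ depend only on $n,k,m,r,K$, and $\e$ is always small. Put
$$
J(\e)=\begin{cases}0,&n<2k,\\ \e^{-2}\log(1/\e),&n=2k,\\ \e^{-4n/(2k+1)},&n>2k.\end{cases}
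$$
The answer to our question is as follows.

\begin{theorem}\label{main}
For all $n\ge2$ and $k,m\ge1$ we have $H(\e,P)\asymp\e^{-n/k}+\e^{-2(n-1)/m}$ and
$$
N(\e,P)\asymp H(\e,P)+J(\e).
$$
\end{theorem}

The formula for $H$ is of a classical kind; the content of the theorem is the formula for $N$. The term $J$ does not depend on $m$, and it is present even when the shape of the surface is known.

\begin{theorem}\label{ball}
Let $P_0=\{f+a\one_{B+y}:\ f\in B^k,\ 0\le a\le1,\ y\in T^n\}$. Then
$$
H(\e,P_0)\asymp\e^{-n/k},\qquad N(\e,P_0)\asymp\e^{-n/k}+J(\e).
$$
For $n>2k$ the same holds if the height of the jump is known to be $a=1$.
\end{theorem}

Recall that $N(\e,B^k)\asymp\e^{-n/k}$. By \eqref{bfy}, this many random measurements also suffice for $P_0$. So the principle above extends to fixed measurements on $P_0$ precisely when $n<2k$. In all other dimensions no fixed system of measurements matches the random ones.

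The exponent can be explained as follows. Shifting the sphere by $t$ changes the function by about $\sqrt t$ in $L^2$, so the sphere has to be located with precision $t=\e^2$. At frequencies up to $\Lambda\le1/t$, however, this change looks like a function of $H^k$-norm $t\Lambda^{k+1/2}$. The smooth part can therefore hide it from all Fourier coefficients up to $\Lambda\asymp\e^{-4/(2k+1)}$. In low dimensions one does better with a few well-chosen measurements at high frequencies. For $n>2k$ we show that no choice of measurements does better.

\subsection{Some references}

In one variable, the accuracy of the smooth case for reconstruction from Fourier data was obtained in \cite{Bat}; see \cite{LYB} for two variables. Compressed sensing of planar images with edges was already considered in \cite{Don}. It follows from \cite{CDPW} that fixed \emph{nonlinear} Lipschitz measurements attain the entropy rate for every compact subset of a Hilbert space. We know of no earlier result showing that a piecewise smooth class needs more fixed linear measurements than its entropy indicates.

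A gap between fixed and random measurements is known for sparse vectors: $\ell_2$ instance optimality holds in probability and fails deterministically \cite{CDD}. Our lower bound combines the trace argument used there with averaging over translations, a classical device in the theory of widths \cite{Ism}. The threshold $n=2k$ appears in \cite{HKNPU}, where Gaussian measurements are shown to be useless for ellipsoids whose semi-axes are not square summable. For an ellipsoid this is a defect of that particular choice of measurements, since the first coordinates are optimal. Theorem \ref{ball} concerns all choices.

For the upper bounds, Lemma \ref{gauss} below extends the estimate of \cite{HKNPU} to unions of subspaces, as in \cite{BCDH}, and to chains. Proposition \ref{stab} is an inverse stability inequality in the spirit of \cite{CDMS,CMS}, where planar shapes are recovered from cell averages. Here the pieces are unknown Sobolev functions, the dimension is arbitrary, and the jump is allowed to vanish.

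\section{Nets of domains and Gaussian measurements}

Put $U_t(\Omega)=\{x:\operatorname{dist}(x,\partial\Omega)\le t\}$. We shall use the following consequence of the implicit function theorem. A graph as in Definition \ref{class} remains a graph in any direction making an angle of at most $\pi/4$ with the $y_n$-axis. The new function has slope at most $2$, and its derivatives of orders $1,\dots,m$ are bounded by a constant. Below, $h_0$ is a small constant.

\begin{lemma}\label{geom}
The following hold uniformly in $\Omega\in\D$.

{\rm(a)} $\int_{U_t(\Omega)}g^2\lesssim t\|g\|_{H^1}^2$ for all $t>0$. In particular, $|U_t(\Omega)|\lesssim t$.

{\rm(b)} If $Q$ is a cube of side $h\le h_0$ and $t\le h$, then $|Q\cap U_t(\Omega)|\lesssim th^{n-1}$.

{\rm(c)} For $0<t\le1$ there is a set $\D_t\subset\D$ with $\log\#\D_t\lesssim t^{-(n-1)/m}$ such that each $\Omega\in\D$ has an approximation $\Omega'\in\D_t$ with $\Omega\triangle\Omega'\subset U_t(\Omega)\cap U_t(\Omega')$.
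\end{lemma}

\begin{proof}
We may assume that $t\le r/10$. Then $U_t(\Omega)$ is covered by a bounded number of balls $B(x,r/2)$ with $x\in\partial\Omega$. In each of them it lies in $\{|y_n-a(y')|\le2t\}$. This gives (b). It also gives (a), because $\sup g^2\lesssim\int(g^2+|\nabla g|^2)$ on a vertical segment of length $2r$.

For (c), cover $T^n$ by finitely many balls $B_i$ of radius $r/10$, and fix a finite, sufficiently dense set of directions. For each $i$, either $B_i\subset\Omega$, or $B_i\cap\Omega=\emptyset$, or $\Omega$ coincides in $2B_i$ with a subgraph in one of these directions, the function having bounded $C^m$ norm. By \cite{KT}, a bounded set of $C^m$ functions on a ball in $\R^{n-1}$ splits into $\exp(Ct^{-(n-1)/m})$ groups of uniform diameter at most $t$. Classify the sets $\Omega$ by recording, for each $i$, the alternative, the direction and the group. Pick one set from each nonempty class. Two sets of the same class differ only at points within distance $t$ of both boundaries.
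\end{proof}

We need two standard facts about an $M\times d$ matrix $G$ with independent standard Gaussian entries. First, for a subspace $E\subset\R^d$,
\begin{equation}\label{smin}
\mathbb P\Big\{\min_{e\in E,\,|e|=1}|Ge|\le\sqrt M-\sqrt{\dim E}-s\Big\}\le e^{-s^2/2}
\end{equation}
by \cite[Theorem II.13]{DS}. Second, let $T$ be an operator from a Hilbert space to $\R^d$, with Hilbert--Schmidt norm $\|T\|_\HS$. Chevet's inequality gives $\mathbb E\|GT\|\lesssim\|T\|_\HS+\sqrt M\|T\|$, and by Gaussian concentration $\|GT\|-\mathbb E\|GT\|$ is subgaussian with parameter $\|T\|$; see \cite{Ver}.

\begin{lemma}\label{gauss}
Let $V$ be a finite-dimensional Euclidean space and $N$ a positive integer. Let $\mathcal E$ be a family of at most $e^N$ subspaces of $V$, each of dimension at most $N$. Let $\mathcal T_0,\mathcal T_1,\dots$ be finite families of operators from a Hilbert space to $V$ such that
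$$
\delta=\frac1{\sqrt N}\sum_j\max_{T\in\mathcal T_j}\Big(\|T\|_\HS+\|T\|\sqrt{N+\log\#\mathcal T_j}\Big)<\infty.
$$
Let $S$ be the set of all sums $e+\sum_jT_jx_j$ with $e\in E\in\mathcal E$, $T_j\in\mathcal T_j$ and $|x_j|\le2$. Then there is a linear map $G:V\to\R^{100N}$ such that $|z-z'|\lesssim\delta$ whenever $z,z'\in S$ and $Gz=Gz'$.
\end{lemma}

\begin{proof}
Take $G$ Gaussian. Apply \eqref{smin} with $s=4\sqrt N$ to all sums $E+E'$ of two members of $\mathcal E$. With probability at least $1-e^{-6N}$ we have $|Ge|\ge4\sqrt N|e|$ on all of them. The second fact gives
$$
\mathbb E\sum_j\max_{T\in\mathcal T_j}\|GT\|\lesssim\delta\sqrt N,
$$
so with probability at least $1/2$ the sum itself is $\lesssim\delta\sqrt N$. Fix $G$ with both properties. We can write $z-z'=e+\rho$ with $e\in E+E'$, $|\rho|\le4\delta$ and $|G\rho|\lesssim\delta\sqrt N$. If $Gz=Gz'$, then $4\sqrt N|e|\le|Ge|=|G\rho|$, and so $|e|\lesssim\delta$.
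\end{proof}

\section{How a smooth function hides a jump}

In this section we prove the lower bounds and compute the Kolmogorov entropy. The first lemma estimates the $H^k$-norm needed to imitate the measurements of a typical translate of a given function.

\begin{lemma}\label{average}
Let $A$ consist of $N$ measurements. There are numbers $p_\xi\in[0,1]$ with $\sum_{\xi\in\Z^n}p_\xi\le N$, and a linear map $F:L^2\to H^k$, such that for every $\sigma\in L^2$ we have $AF\sigma=A\sigma$ and
$$
\int_{T^n}\|F(\sigma(\cdot-y))\|_{H^k}^2\,dy=\sum_\xi p_\xi\langle\xi\rangle^{2k}|\hat\sigma(\xi)|^2.
$$
\end{lemma}

\begin{proof}
Choose a basis $\phi_i$ of the span of $v_1,\dots,v_N$ for which the sequences $(\langle\xi\rangle^{-k}\hat\phi_i(\xi))_\xi$ are orthonormal in $\ell^2(\Z^n)$. Put
$$
p_\xi=\langle\xi\rangle^{-2k}\sum_i|\hat\phi_i(\xi)|^2.
$$
These are the diagonal entries of an orthogonal projection of rank at most $N$. So they lie in $[0,1]$ and have sum at most $N$.

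Define $\phi_i^*$ by $\widehat{\phi_i^*}(\xi)=\langle\xi\rangle^{-2k}\hat\phi_i(\xi)$. The functions $\phi_i^*$ are orthonormal in $H^k$, and $\langle\phi_i^*,\phi_j\rangle=\delta_{ij}$. Hence $F\sigma=\sum_i\langle\sigma,\phi_i\rangle\phi_i^*$ has the same measurements as $\sigma$, and $\|F\sigma\|_{H^k}^2=\sum_i\langle\sigma,\phi_i\rangle^2$. Finally, Parseval's identity gives
$$
\int_{T^n}\langle\sigma(\cdot-y),\phi_i\rangle^2\,dy=\sum_\xi|\hat\sigma(\xi)|^2|\hat\phi_i(\xi)|^2.\qedhere
$$
\end{proof}

\begin{proposition}\label{lowJ}
We have $N(\e,P_0)\gtrsim J(\e)$. For $n>2k$ this holds for the subclass with $a=1$.
\end{proposition}

\begin{proof}
For small $t>0$ put $\sigma_t=\one_{B+te_1}-\one_B$, so that $\|\sigma_t\|^2\asymp t$. The classical estimate $|\widehat{\one_B}(\xi)|\lesssim\langle\xi\rangle^{-(n+1)/2}$ gives
\begin{equation}\label{decay}
|\hat\sigma_t(\xi)|\lesssim\min(1,t|\xi|)\,\langle\xi\rangle^{-(n+1)/2}.
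\end{equation}
It follows that $\sum_{|\xi|\le c_0/t}|\hat\sigma_t(\xi)|^2\lesssim c_0t$. So, for a small fixed $c_0$, the part of $\sigma_t$ with frequencies above $c_0/t$ has norm at least $c_1\sqrt t$. The corresponding part of any $f\in B^k$ has norm at most $t/c_0$. Thus
\begin{equation}\label{far}
\|a\sigma_t(\cdot-y)-f\|\ge c_1a\sqrt t-t/c_0\qquad(f\in B^k,\ a\ge0,\ y\in T^n).
\end{equation}

Suppose that $N$ measurements $A$ give accuracy $\e$ on $P_0$, and let $F$ and $p_\xi$ be as in Lemma \ref{average}. Put $\beta=3/c_1$. Take any $t\in[\beta^2\e^2,\e^{3/2}]$ and set $a=\beta\e/\sqrt t\le1$. For $y\in T^n$ consider
$$
f=aF(\sigma_t(\cdot-y)),\qquad u=a\one_{B+y+te_1},\qquad v=f+a\one_{B+y}.
$$
Then $u-v=a\sigma_t(\cdot-y)-f$, so $Au=Av$. If $f$ belonged to $B^k$, both $u$ and $v$ would lie in $P_0$, and \eqref{far} would give $\|u-v\|\ge3\e-\e^{3/2}/c_0>2\e$. This is impossible, so $\|f\|_{H^k}>1$ for every $y$. Integrating over $y$ and using \eqref{decay}, we obtain
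\begin{equation}\label{key}
1\lesssim\frac{\e^2}{t}\sum_{\xi\ne0}p_\xi\min(1,t|\xi|)^2\,|\xi|^{2k-n-1}.
\end{equation}

Let $n>2k$. Take $t=\beta^2\e^2$, so that $a=1$. Then \eqref{key} gives
$$
1\lesssim\e^4\sum_{\xi\ne0}p_\xi|\xi|^{2k+1-n}\lesssim\e^4N^{(2k+1)/n}.
$$
In the last step we used $p_\xi\le1$ for $|\xi|\le N^{1/n}$. For the remaining $\xi$ we used $\sum p_\xi\le N$ and $2k+1-n\le0$. Hence $N\gtrsim\e^{-4n/(2k+1)}$.

Let $n=2k$. Now \eqref{key} reads
$$
1\lesssim\e^2\sum_{\xi\ne0}p_\xi\min\Big(t|\xi|,\frac1{t|\xi|}\Big).
$$
Sum this over the powers of two $t$ in $[\beta^2\e^2,\e^{3/2}]$, whose number is $\asymp\log(1/\e)$. For each $\xi$ the minima have a bounded sum. Hence $\log(1/\e)\lesssim\e^2N$.
\end{proof}

The other two terms of Theorem \ref{main} come from standard arguments.

\begin{proposition}\label{lowH}
We have $H(\e,P)\asymp\e^{-n/k}+\e^{-2(n-1)/m}\lesssim N(\e,P)$.
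\end{proposition}

\begin{proof}
Both $H(\e,B^k)$ and $N(\e,B^k)$ are of order $\e^{-n/k}$, by the classical results on ellipsoids. If $\Omega'$ approximates $\Omega$ as in Lemma \ref{geom}(c) with $t=\e^2$, then $\|g\one_\Omega-g\one_{\Omega'}\|\lesssim\e$ by Lemma \ref{geom}(a). Together with $\e$-nets for $f$ and $g$, this gives the upper bound for $H(\e,P)$.

For small $\rho$, choose $M\asymp\rho^{1-n}$ nonnegative functions $\psi_i$ on $S^{n-1}$ with disjoint supports, a small fixed bound on their $C^m$ norms, and $\int\psi_i\asymp\rho^{m+n-1}$. For $z\in[-1,1]^M$ let $u_z\in P$ be the indicator of $\{|x|<\frac14+\sum_iz_i\psi_i(x/|x|)\}$. Then
$$
\|u_z-u_{z'}\|^2\asymp\rho^{m+n-1}\sum_i|z_i-z_i'|.
$$
There are $e^{cM}$ sign vectors at mutual Hamming distance at least $M/4$. Taking $\rho=C\e^{2/m}$ with $C$ large, we get $H(\e,P)\gtrsim\e^{-2(n-1)/m}$.

Next let $A$ consist of $N\le M/2$ measurements. We use the map of Hobby and Rice \cite{HR}. Given $s\in S^N$, cut $[0,M]$ into consecutive intervals of lengths $Ms_0^2,\dots,Ms_N^2$. Let $\chi_s$ be equal to $\operatorname{sign}s_j$ on the $j$-th interval, and put $z_i(s)=\int_{i-1}^i\chi_s$. The map $s\mapsto z(s)$ is continuous and odd, and $|z_i(s)|=1$ for all but at most $N$ indices. By the Borsuk--Ulam theorem, $Au_{z(s)}=Au_{-z(s)}$ for some $s$. Since $\|u_{z(s)}-u_{-z(s)}\|^2\gtrsim\rho^m$, the same choice of $\rho$ gives $N(\e,P)>M/2\gtrsim\e^{-2(n-1)/m}$.
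\end{proof}

\section{Stability of local moments}

Let $1/h$ be an integer, and divide $T^n$ into grid cubes of side $h$. Let $V_h$ be the space of functions which are polynomials of degree at most $k+m-2$ on each cube. Let $\Pi$ be the orthogonal projection onto $V_h$. Knowing $\Pi u$ amounts to knowing $\dim V_h\asymp h^{-n}$ local moments of $u$.

\begin{proposition}\label{stab}
Let $h\le h_0$ and $u,v\in P$. Put $\eta=\|\Pi(u-v)\|+h^k$. Then
$$
\|u-v\|^2\lesssim\eta^2+h^{1/2}\eta+h^m.
$$
\end{proposition}

\begin{proof}
Write $u=f+g\one_\Omega$, $v=f'+g'\one_{\Omega'}$ and $w=u-v$. By a \emph{piece} we mean a linear combination of $f,g,f',g'$ with coefficients in $\{0,\pm1\}$.

Put $R=5\sqrt n$. For a grid cube $Q$ with center $x_Q$, let $Q^*$ be the smallest concentric cube which is a union of grid cubes and contains $B(x_Q,8Rh)$. Write $\|\cdot\|_*$ for the norm of $L^2(Q^*)$, and put
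$$
\eta_Q=\|\Pi w\|_*+h^k\big(\|D^kf\|_*+\|D^kg\|_*+\|D^kf'\|_*+\|D^kg'\|_*\big).
$$
The cubes $Q^*$ have bounded overlap, so $\sum_Q\eta_Q^2\lesssim\eta^2$. By the Bramble--Hilbert lemma, each piece is within $C\eta_Q$ in $L^2(Q^*)$ of a polynomial of degree less than $k$.

\smallskip
\noindent{\bf 1. Extrapolation.} \emph{If $w$ coincides with a piece $\phi$ on some grid cube $Q'\subset Q^*$, then $\|\phi\|_*\lesssim\eta_Q$.} Indeed, let $q$ be a polynomial approximating $\phi$ as above. By the equivalence of norms on polynomials,
$$
\|q\|_*\lesssim\|q\|_{L^2(Q')}=\|\Pi q\|_{L^2(Q')}\le\|\Pi w\|_{L^2(Q')}+\|\phi-q\|_{L^2(Q')}\lesssim\eta_Q.
$$

\smallskip
\noindent{\bf 2. Cubes close to at most one surface.} Suppose that one of $\partial\Omega,\partial\Omega'$ misses the ball $B(x_Q,Rh)$. If the other misses $Q$, then $w$ is a single piece on $Q$, and Step 1 applies with $Q'=Q$.

Otherwise the other surface passes through a point $x\in Q$. In the ball, $w$ coincides with one piece on each side of this surface. Move from $x$ a distance $3\sqrt n\,h$ up or down the $y_n$-axis of the chart at $x$. The grid cubes containing the two resulting points lie in the ball and on opposite sides of the surface. So Step 1 applies to both pieces. In either case
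\begin{equation}\label{easy}
\|w\|_{L^2(Q)}\lesssim\eta_Q.
\end{equation}

\smallskip
\noindent{\bf 3. Cubes close to both surfaces: reduction to a layer.} Suppose that both surfaces meet $B(x_Q,Rh)$, and take a chart for each at a point of this ball. For $h\le h_0$ both charts contain $Q^*$. Let $\nu,\nu'$ be their vertical unit vectors, and choose the sign so that $\nu\cdot(\pm\nu')\ge0$. Take coordinates $(y',y_n)$ centered at $x_Q$, with the $y_n$-axis along $\nu\pm\nu'$.

In $Q^*$ the two surfaces are then graphs $y_n=a(y')$ and $y_n=b(y')$, with slopes at most $2$ and bounded derivatives of orders $1,\dots,m$. The set $\Omega$ lies below the first graph. On the disc $\Delta=\{|y'|\le Rh\}$ we have $|a|,|b|\le5Rh$. Almost everywhere in $Q^*$,
$$
w=w_0+g\sigma,\qquad \sigma=\one_{\{y_n<a\}}-\one_{\{y_n<b\}},\qquad w_0=f+g\one_{\{y_n<b\}}-v.
$$
The function $w_0$ is one piece above the graph of $b$ and another piece below it. The grid cubes containing the points $(0,\pm7Rh)$ lie in $Q^*$, one above both graphs and the other below both. On these cubes $w=w_0$, so Step 1 gives $\|w_0\|_*\lesssim\eta_Q$.

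Let $q$ be the orthogonal projection of $g$ in $L^2(Q^*)$ onto the polynomials of degree less than $k$. Then
\begin{equation}\label{layer}
\|w-q\sigma\|_*\lesssim\eta_Q,\qquad\|q\|_*\le\|g\|_*.
\end{equation}
Let $\tilde a,\tilde b$ be the Taylor polynomials of $a,b$ of degree $m-1$ at $0$. Define $\tilde\sigma$ from them as $\sigma$ was defined from $a,b$. The Taylor remainders are $O(h^m)$ over $Q^*$, and $\sup_{Q^*}q^2\lesssim h^{-n}\|q\|_*^2$. Therefore
\begin{equation}\label{taylor}
\int_{Q^*}q^2|\sigma-\tilde\sigma|\lesssim h^{m-1}\|g\|_*^2.
\end{equation}
Also $|\tilde a|,|\tilde b|\le6Rh$ on $\Delta$: for $m=1$ these polynomials are the constants $a(0),b(0)$, and for $m\ge2$ we use $h\le h_0$.

\smallskip
\noindent{\bf 4. A test function with the sign of the layer.} We claim that
\begin{equation}\label{claim}
\int_Qq^2|\tilde\sigma|\lesssim\eta_Q\|g\|_*+h^{m-1}\|g\|_*^2.
\end{equation}
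If $\tilde a\equiv\tilde b$, there is nothing to prove. Otherwise put
$$
d=\frac{\tilde a-\tilde b}{\max_\Delta|\tilde a-\tilde b|},\qquad\theta=\one_{Q^*}\,q\,d.
$$
Then $\theta\in V_h$, and $|d|\lesssim1$ on $Q^*$. Hence
$$
|\langle w,\theta\rangle|=|\langle\Pi w,\theta\rangle|\lesssim\eta_Q\|g\|_*.
$$
The functions $\tilde\sigma$ and $d$ have the same sign wherever $\tilde\sigma\ne0$. Using \eqref{layer} and \eqref{taylor} to replace $w$ by $q\tilde\sigma$, we get
\begin{equation}\label{tested}
\int_{Q^*}q^2|\tilde\sigma||d|=\langle q\tilde\sigma,\theta\rangle\lesssim\eta_Q\|g\|_*+h^{m-1}\|g\|_*^2.
\end{equation}

It remains to remove the factor $|d|$. The function
$$
Y(y')=\int_{\tilde b(y')}^{\tilde a(y')}q(y',y_n)^2\,dy_n
$$
is a polynomial of degree bounded in terms of $k$ and $m$. For polynomials of bounded degree on a disc we have
$$
\max_\Delta|d|\int_\Delta|Y|\lesssim\int_\Delta|Y||d|.
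$$
Indeed, the inequality is invariant under rescaling of the disc. On the unit disc it follows by compactness, since a product of nonzero polynomials is nonzero. The cylinder $Z=\Delta\times[-6Rh,6Rh]$ satisfies $Q\subset Z\subset Q^*$, and it contains the graphs of $\tilde a$ and $\tilde b$ over $\Delta$. So
$$
\int_Qq^2|\tilde\sigma|\le\int_Zq^2|\tilde\sigma|=\int_\Delta|Y|\lesssim\int_\Delta|Y||d|=\int_Zq^2|\tilde\sigma||d|.
$$
Now \eqref{claim} follows from \eqref{tested}.

\smallskip
\noindent{\bf 5. Summation.} Since $\sigma^2=|\sigma|$, the estimates \eqref{layer}, \eqref{taylor} and \eqref{claim} give
$$
\|w\|_{L^2(Q)}^2\lesssim\eta_Q^2+\eta_Q\|g\|_*+h^{m-1}\|g\|_*^2
$$
for each cube of Step 3. For these cubes $Q^*\subset U_{Ch}(\Omega)$, so the sum of $\|g\|_*^2$ over them is $\lesssim h$ by Lemma \ref{geom}(a). We finish by summing over all cubes, using \eqref{easy} and the Cauchy--Schwarz inequality.
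\end{proof}

\section{Local moments meet dimensionality reduction}

In this section we prove the upper bound in Theorem \ref{main}. It is enough to find $O(H(\e,P)+J(\e))$ measurements such that any $u,v\in P$ with the same data satisfy $\|u-v\|\lesssim\e$; the constant is then removed by rescaling $\e$. We distinguish three cases, which together cover all values of $n,k,m$.

\smallskip
\noindent{\bf I. The case $n>2k$, $m>k$.} Take $h\asymp\e^{4/(2k+1)}$ and measure all the local moments. Their number is $\asymp\e^{-4n/(2k+1)}=J(\e)$. If $\Pi u=\Pi v$, then Proposition \ref{stab} gives
$$
\|u-v\|^2\lesssim h^{2k}+h^{k+1/2}+h^m\lesssim h^{k+1/2}\asymp\e^2.
$$

\smallskip
In the other two cases we measure $G\Pi u$, with $G$ given by Lemma \ref{gauss} for $V=V_h$. Both cases use the following decomposition. Fix $1\le\Lambda\le1/h$, and let $S_\Lambda$ be the Fourier projection onto the frequencies $|\xi|\le\Lambda$. For $u=f+g\one_\Omega$, let $\Omega_0\in\D_h$ approximate $\Omega$ as in Lemma \ref{geom}(c). Then
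\begin{equation}\label{split}
\Pi u=\Pi(S_\Lambda f+\one_{\Omega_0}S_\Lambda g)+T_0(f,g)+\Pi\big(g(\one_\Omega-\one_{\Omega_0})\big),
\end{equation}
where $T_0:H^k\oplus H^k\to V_h$ is given by
$$
T_0(f,g)=\Pi\big(f-S_\Lambda f+\one_{\Omega_0}(g-S_\Lambda g)\big).
$$
The first term of \eqref{split} lies in a subspace $E(\Omega_0)$ of dimension $\lesssim\Lambda^n$. Let $\mathcal T_0$ be the family of the operators $T_0$ for $\Omega_0\in\D_h$. We have $\|T_0\|\lesssim\Lambda^{-k}$.

On the span of the frequencies $|\xi|>1/h$, the operator $T_0$ has norm $\lesssim h^k$ and rank $\lesssim h^{-n}$. Treating the remaining frequencies one at a time, we get
\begin{equation}\label{hs}
\|T_0\|_\HS^2\lesssim\sum_{\Lambda<|\xi|\le1/h}|\xi|^{-2k}+h^{2k-n}\lesssim
\begin{cases}\Lambda^{n-2k},&n<2k,\\ \log(1/h),&n=2k,\\ h^{2k-n},&n>2k.\end{cases}
\end{equation}

\smallskip
\noindent{\bf II. The case $m\le k$, $n>2m$.} We shall use $O(\e^{-2(n-1)/m})$ measurements. Since $B^k\subset B^m$, we may assume that $k=m$, and so $n>2k$. Take
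$$
h\asymp\e^{2/k},\qquad\Lambda=h^{-(n-1)/n},\qquad N=\lceil Ch^{1-n}\rceil,
$$
with $C$ large. The last term of \eqref{split} lies in the space $W(\Omega_0)$ of elements of $V_h$ supported on the cubes which meet $U_h(\Omega_0)$. By Lemma \ref{geom}(a), $\dim W(\Omega_0)\lesssim h^{1-n}$. Also $\log\#\D_h\lesssim h^{1-n}$.

So Lemma \ref{gauss} applies to the subspaces $E(\Omega_0)+W(\Omega_0)$ and the single family $\mathcal T_0$. Here
$$
\|T_0\|\lesssim h^{k-k/n}\le h^{k-1/2},\qquad\|T_0\|_\HS\lesssim h^{k-n/2}\lesssim h^{k-1/2}\sqrt N.
$$
Thus $G\Pi u=G\Pi v$ implies $\|\Pi(u-v)\|\lesssim h^{k-1/2}$. Proposition \ref{stab} now gives $\|u-v\|^2\lesssim h^{2k-1}+h^k\lesssim\e^2$.

\smallskip
\noindent{\bf III. The case $n\le2k$, $n\le2m$.} Take
$$
h\asymp\e^2,\qquad\Lambda=\e^{-1/k},\qquad N=\big\lceil C\big(\e^{-n/k}+\e^{-2(n-1)/m}+J(\e)\big)\big\rceil,
$$
with $h\le\e^2$ and $C$ large. The subspaces $E(\Omega_0)$ satisfy the conditions of Lemma \ref{gauss}. We have $\|T_0\|\lesssim\e$, and $\|T_0\|_\HS^2\lesssim\e^2N$ by \eqref{hs}. This is where the logarithm is needed for $n=2k$.

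We expand the last term of \eqref{split} in a chain. For $j\ge1$ put $t_j=2^{-j}h$, and let $\Omega_j\in\D_{t_j}$ approximate $\Omega$. Then $\one_{\Omega_j}g\to\one_\Omega g$ in $L^2$, so this term equals $\sum_{j\ge1}T_j(f,g)$, where
$$
T_j(f,g)=\Pi\big(g(\one_{\Omega_j}-\one_{\Omega_{j-1}})\big).
$$
Let $\mathcal T_j$ be the family of all the operators $T_j$ obtained in this way. Then $\log\#\mathcal T_j\lesssim2^{j(n-1)/m}N$.

The set $\Omega_j\triangle\Omega_{j-1}$ lies in $U=U_{2t_j}(\Omega)$. For $\theta\in V_h$ we have $\sup_Q\theta^2\lesssim h^{-n}\int_Q\theta^2$ on each grid cube, so Lemma \ref{geom}(b) gives $\int_U\theta^2\lesssim2^{-j}\|\theta\|^2$. By duality,
\begin{equation}\label{dual}
\|T_j(f,g)\|\lesssim2^{-j/2}\|g\|_{L^2(U)}.
\end{equation}
With Lemma \ref{geom}(a), this yields $\|T_j\|\lesssim2^{-j}h^{1/2}\lesssim2^{-j}\e$.

To bound the Hilbert--Schmidt norm we split the frequencies at $1/h$ as before. For the low ones we use \eqref{dual} and $|U|\lesssim h$. On the span of the high ones, \eqref{dual} shows that $T_j$ has norm $\lesssim2^{-j/2}h^k$. Since $n\le2k$, we obtain
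$$
\|T_j\|_\HS^2\lesssim2^{-j}\Big(h\sum_{|\xi|\le1/h}\langle\xi\rangle^{-2k}+h^{2k-n}\Big)\lesssim2^{-j}\big(h\log(1/h)+h^{2k-n}\big)\lesssim2^{-j}\e^2N.
$$
In the last step we used that $h^{2k-n}\le h$ if $n<2k$, and that $\e^2N\ge1$ if $n=2k$.

The quantity $\delta$ of Lemma \ref{gauss} therefore satisfies
$$
\delta\lesssim\e\sum_{j\ge0}\Big(2^{-j/2}+2^{-j}\,2^{j(n-1)/(2m)}\Big)\lesssim\e,
$$
because $n-1<2m$. Thus $G\Pi u=G\Pi v$ implies $\|\Pi(u-v)\|\lesssim\e$. Proposition \ref{stab} gives $\|u-v\|^2\lesssim\e^2+h\lesssim\e^2$.

\smallskip
\noindent{\bf Completion of the proofs.} Cases I--III give the upper bound for $N(\e,P)$. The lower bound and the formula for $H(\e,P)$ follow from Propositions \ref{lowJ} and \ref{lowH}, since $P_0\subset P$. This proves Theorem \ref{main}.

The class $P_0$, and also its subclass with $a=1$, contains a translate of $B^k$. It is contained in the class $P$ with $m=2k$, for which $2(n-1)/m<n/k$. So Theorem \ref{ball} follows from Theorem \ref{main} and Proposition \ref{lowJ}. \qed

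\section{Main examples}

Comparing the exponents in Theorem \ref{main}, we find that $N(\e,P)/H(\e,P)$ is unbounded in exactly two situations:
$$
n=2k\ \text{ and }\ m\ge n-1,\qquad\text{or}\qquad n>2k\ \text{ and }\ m>k.
$$
The ratio is logarithmic in the first and a power of $1/\e$ in the second. In both, \eqref{bfy} shows that random measurements are better than any fixed ones by at least this ratio.

\subsection{Planar images}
For $n=2$, $k=1$ and every $m$ we have
$$
H(\e,P)\asymp\e^{-2},\qquad N(\e,P)\asymp\e^{-2}\log(1/\e).
$$
The proof of Proposition \ref{lowJ} shows where the logarithm comes from. A jump of height $a$ has to be located with precision $\e^2/a^2$. This takes about $\e^{-2}$ measurements at frequencies near $a^2/\e^2$, and different orders of magnitude of $a$ cannot share them.

\subsection{Finite energy in three dimensions}
For $n=3$ and $k=1$ we have $N(\e,P)\asymp\e^{-4}$ for every $m$, and also $N(\e,P_0)\asymp\e^{-4}$. For fixed measurements, one sphere of known radius is thus as expensive as an arbitrary Lipschitz surface of the class $\D^1$. In the case of the sphere, $O(\e^{-3})$ random measurements suffice.

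\subsection{Higher smoothness}
For $n>2k$, the best error on $P_0$ with $N$ fixed measurements has order $N^{-(2k+1)/(4n)}$, and local moments attain it. Random measurements give $N^{-k/n}$. For large $k$ almost half of the order of convergence is lost. For instance, if $n=2k+1$, then $H(\e,P_0)\asymp\e^{-2-1/k}$ and $N(\e,P_0)\asymp\e^{-4}$.

\subsection{Equal smoothness}
In \cite{BFY} the surfaces and the pieces have the same number of derivatives. For $m=k$, Theorem \ref{main} gives $N(\e,P)\asymp H(\e,P)$ unless $(n,k)=(2,1)$. Under this convention the term $J$ is hidden by the entropy of the surfaces.

\section{Some questions and comments}

1. Our lower bound concerns measurements chosen in advance. Does an adaptive deterministic choice attain the order $H(\e,P)$ for all $n,k,m$?

\smallskip
2. Lemma \ref{average} uses the Hilbert structure of $H^k$, and the function which hides the jump need not be bounded in $C^k$. So Proposition \ref{lowJ} makes no claim about pieces bounded in $W^{k,q}$ with $q>2$. What replaces $J$ for such classes?

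\smallskip
3. The proof of Proposition \ref{lowJ} also applies to fractional $k>1/2$. In the range $(n-1)/2<k<n/2$, which contains no integers, \eqref{key} gives $N(\e,P_0)\gtrsim\e^{-2(n-2k+1)}$. This exponent joins the value $2$ at $k=n/2$ to the value $4$ at $k=(n-1)/2$.

\smallskip
4. The measurements in Case I are explicit, while in Cases II and III they are obtained by an existence argument. In all cases we reconstruct by choosing any function consistent with the data. Can the orders in Theorem \ref{main} be attained with explicit measurements and a polynomial-time reconstruction?

\end{document}
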